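\documentclass[3p,numbers,nopreprintline]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Faster algorithms for cardinality-constrained assortment optimization under the nested logit model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study assortment optimization under the two-level nested logit model with $m$ nests of $n$ products, where each nest has a cardinality limit of at most $K\le n$. Xie solved this problem in $O(mn^2\log mn)$ time. We solve it deterministically in $O(mn(\log n+K^{1/3}\log^2K))$ time. With Gu's recently announced bound on planar $k$-sets, the time becomes $O(mn(\log n+K^{\varepsilon}))$ for every $\varepsilon>0$. We prove that $\Omega(mn\log n)$ algebraic operations are necessary. If the total number of offered products is limited as well, we find an optimal assortment with high probability in $O(mn(\log n+K))$ expected time. The previous bound under such a joint limit was $O(m^3n^2\log mn)$.
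\end{abstract}

\end{frontmatter}

\section{Introduction}

In assortment optimization, a seller decides which products to offer at fixed prices. A choice model gives the probability that each offered product is bought, and the seller maximizes the expected revenue. Display space is usually scarce, which leads to limits on the number of offered products.

Under the multinomial logit model, Talluri and van Ryzin \cite{talluri} solved the unconstrained problem, and Rusmevichientong, Shen and Shmoys \cite{rss} solved the problem with a cardinality limit. The nested logit model allows richer substitution by grouping the products into $m$ nests of $n$ products. Its unconstrained problem is treated in \cite{davis,li}.

Two kinds of cardinality limits have been studied under this model. \emph{Disjoint-cardinality constraints} limit each nest separately. Gallego and Topaloglu \cite{gallego} reduced that problem to a linear program, and Xie \cite{xie} solved it in $O(mn^2\log mn)$ time. A \emph{joint-cardinality constraint} limits the total over all nests. Feldman and Topaloglu \cite{feldman} gave a polynomial algorithm for it, and Xie and Ge \cite{xiege} obtained $O(m^3n^2\log mn)$ time. We know of no better bounds for exact algorithms.

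In this paper we improve both the running time and the scope of Xie's theorem. Let $K\le n$ bound the limit of every nest. For disjoint constraints, Theorem \ref{THM-DISJOINT} gives a deterministic algorithm with running time
\[O\bigl(mn(\log n+K^{1/3}\log^2K)\bigr).\]
With the $k$-set bound in Gu's preprint \cite{gu}, the same algorithm takes almost linear time, $O(mn(\log n+K^\varepsilon))$. Nothing else in the paper depends on that preprint. Theorem \ref{THM-LOWER} gives a lower bound of $\Omega(mn\log n)$, already for $K=2$.

When both kinds of constraints are present, Theorem \ref{THM-JOINT} gives a randomized algorithm that is exact with high probability and has expected running time
\[O\bigl(mn(\log n+K)\bigr)=O(mn^2).\]
This saves a factor of order at least $m^2\log mn$ over \cite{xiege}. It is also below the bound that \cite{xie} obtained without a joint constraint.

The first algorithm combines known tools for line arrangements with prune-and-search, and most of the new work is in the second. Given the optimal revenue, the joint problem is a multiple-choice knapsack problem with small weights, for which Pawlewicz \cite{pawlewicz} and Vaughn \cite{vaughn} recently gave fast algorithms. Our difficulty is that the knapsack profits depend on the unknown optimal revenue. We show how to fix the assortments of half of the nests with only $O(\log n)$ expected comparisons to this number, however large $m$ is. We then solve the remaining instance by a parametric dynamic program.

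Section \ref{SECT-REVIEW} sets up the problem, and Section \ref{SECT-OPT} proves the optimality conditions. Section \ref{SECT-ALG} contains the algorithms and Section \ref{SECT-LOWER} the lower bounds.

\section{Review of the problem}\label{SECT-REVIEW}

\subsection{Problem description}

We use the model of \cite{gallego,xie}, with $n\ge2$. Product $j$ of nest $i$ has weight $v_{ij}\ge0$ and revenue $r_{ij}\in[0,r_{\max}]$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$. The no-purchase option lies outside the nests and has weight $v_0>0$. For a set $S$ of products of nest $i$, put
\[V_i(S)=\sum_{j\in S}v_{ij},\quad W_i(S)=\sum_{j\in S}v_{ij}r_{ij},\quad a_i(S)=W_i(S)V_i(S)^{\gamma_i-1},\quad b_i(S)=V_i(S)^{\gamma_i},\]
with $a_i(S)=0$ if $V_i(S)=0$. The problem is to maximize the expected revenue
\begin{equation}\label{EQN-PROBLEM}
\Pi(S_1,\dots,S_m)=\frac{\sum_i a_i(S_i)}{v_0+\sum_i b_i(S_i)}\quad\text{subject to}\quad |S_i|\le C_i\ \ \forall i,\qquad \sum_i|S_i|\le C.
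\end{equation}
Its optimal value is $Z^*\in[0,r_{\max}]$. Throughout, $K$ is an integer with $1\le K\le n$ and $C_i\le K$ for all $i$. We may assume $1\le C\le mK$. The disjoint problem is the case $C=mK$, and a joint constraint alone is the case $C_i=K=\min\{n,C\}$.

As in \cite{xie}, arithmetic operations, comparisons and powers $x^{\gamma_i}$ of real numbers have unit cost. So do the usual operations on words of $O(\log mn)$ bits, including drawing a random index.

\subsection{The parametric formulation}\label{SECT-PARAM}

For $0\le c\le K$, define the convex piecewise-linear function
\[g_{ic}(z)=\max\bigl\{a_i(S)-zb_i(S):\ |S|\le\min\{c,C_i\}\bigr\}.\]
An \emph{allocation} is a vector with entries $c_i\in\{0,\dots,K\}$ and sum $C$. An assortment is feasible exactly when some allocation satisfies $|S_i|\le\min\{c_i,C_i\}$ for all $i$. With $I=\{1,\dots,m\}$, $A=0$ and $B=v_0$, put
\begin{equation}\label{EQN-G}
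G(z)=A-Bz+\max_{\text{allocations}}\ \sum_{i\in I}g_{ic_i}(z).
\end{equation}
Then $G(z)$ is the maximum of $(v_0+\sum_ib_i(S_i))(\Pi(S)-z)$ over the feasible assortments. Hence $G$ is strictly decreasing, its root is $Z^*$, and any assortment attaining $G(Z^*)$ is optimal.

To \emph{freeze} nest $i$ at capacity $c$ and a set $S$ with $|S|\le\min\{c,C_i\}$ is to remove $i$ from $I$, subtract $c$ from $C$, and add $(a_i(S),b_i(S))$ to $(A,B)$. The result again has the form \eqref{EQN-G}, and it is the maximum over a subfamily of the feasible assortments.

A \emph{test} at $z$ evaluates $G(z)$, and so compares $z$ with $Z^*$. If a test hits the root, we stop and return a maximizing assortment. We will not mention this case again.

Following Megiddo \cite{megiddo79,megiddo83}, we compare two affine functions at $Z^*$ by comparing their crosspoint, if any, with $Z^*$. Given $N$ such comparisons, a test at the median of the undecided crosspoints settles at least half of them. So $O(\log(1/\delta))$ tests settle all but $\delta N$ comparisons, and $O(\log N)$ tests settle all. The additional time is $O(N)$.

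\section{The optimality conditions}\label{SECT-OPT}

We first identify the sets that matter within one nest. We then show that few nests need to depart from a greedy allocation.

\subsection{The optimality condition for an individual nest}

The first proposition is essentially due to Gallego and Topaloglu \cite{gallego}. We include a short proof.

\begin{proposition}[Candidate sets]\label{PROP-CAND}
Let $c\le C_i$, and let $\mathcal T$ be a family of sets of at most $c$ products of nest $i$. Suppose that for every real $u$, some member of $\mathcal T$ maximizes $W_i(S)-uV_i(S)$ over all $|S|\le c$. Then $g_{ic}(z)=\max_{T\in\mathcal T}(a_i(T)-zb_i(T))$ for every $z$.
\end{proposition}
\begin{proof}
Drop the index $i$, fix $z$, and let $y$ be the maximum over $\mathcal T$. Taking $u>r_{\max}$ shows that $\mathcal T$ contains a set of weight zero, so $y\ge0$. Thus $\varphi(x)=zx+yx^{1-\gamma}$ is concave on $[0,\infty)$, and $W(T)\le\varphi(V(T))$ for all $T\in\mathcal T$.

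Let $|S|\le c$ and $V(S)>0$. Take a maximizer $T\in\mathcal T$ for $u=\varphi'(V(S))$. Then
\[W(S)-uV(S)\le W(T)-uV(T)\le\varphi(V(T))-uV(T)\le\varphi(V(S))-uV(S).\]
So $W(S)\le\varphi(V(S))$, which says that $a(S)-zb(S)\le y$.
\end{proof}

\subsection{The optimality condition for the whole problem}

Fix $z$ and write $p_i(c)=g_{ic}(z)$. Let $\hat p_i$ be the least concave majorant of $p_i$ on $\{0,\dots,K\}$. The \emph{increments} of nest $i$ are $\hat p_i(c)-\hat p_i(c-1)$ for $1\le c\le K$. For any collection of nests, we rank their increments by decreasing value and break ties by the lexicographic order of $(i,c)$.

\begin{lemma}\label{LEM-GREEDY}
Choose any increment as a pivot, and let $\lambda$ be its value. Let $\beta_i$ count the increments of nest $i$ ranked no later than the pivot. For every nest other than that of the pivot, $\beta_i$ maximizes $p_i(c)-\lambda c$.
\end{lemma}
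\begin{proof}
In such a nest, the increments equal to $\lambda$ all precede the pivot or all follow it. So $\beta_i$ is the largest or the smallest maximizer of $\hat p_i(c)-\lambda c$. It is therefore an endpoint or a vertex of $\hat p_i$, where $\hat p_i=p_i$. The claim follows from $p_i\le\hat p_i$.
\end{proof}

The next proposition adapts the reduction of Pawlewicz \cite{pawlewicz}; the partial-sum argument is the one-dimensional case of that in \cite{ew}. We need a version in which the greedy choice is known only for some nests and may miss the capacity by a large amount.

\begin{proposition}[Few nests move]\label{PROP-PROX}
Let $I'\subseteq I$ and $\lambda\in\mathbf R$. Suppose that $\beta_i$ maximizes $p_i(c)-\lambda c$ for each $i\in I'$, and let $q$ be an integer with
\begin{equation}\label{EQN-Q}
q\ge\Bigl|C-\sum_{i\in I'}\beta_i\Bigr|+K|I\setminus I'|+2K.
\end{equation}
For $1\le|d|\le K$, define the gain $\Delta_i(d)=p_i(\beta_i+d)-p_i(\beta_i)$, with value $-\infty$ if $\beta_i+d\notin[0,K]$. Let $H_d$ consist of $\min\{q,|I'|\}$ nests of $I'$ with the largest gains $\Delta_i(d)$. Then some allocation maximizing $\sum_ip_i(c_i)$ has $c_i=\beta_i$ for all $i\in I'\setminus\bigcup_dH_d$.
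\end{proposition}
\begin{proof}
Say that $i\in I'$ \emph{moves} if $d_i=c_i-\beta_i\ne0$. Choose a maximizing allocation with the fewest moving nests. Subject to this, minimize the number of moving nests $i$ with $i\notin H_{d_i}$.

No nonempty set of moving nests has $\sum d_i=0$. Otherwise we could reset them to $\beta_i$ without loss, because $\Delta_i(d_i)\le\lambda d_i$.

By \eqref{EQN-Q}, the sum $D=\sum_{i\in I'}d_i$ satisfies $|D|\le q-2K$. Assume $D\ge0$; the other case is symmetric. List the nonzero $d_i$ as follows. While both signs remain, take a positive term if the current sum is at most zero, and a negative term otherwise. During this phase the sum stays in $(-K,K]$, and afterwards it moves monotonically to $D$. So all partial sums lie in $(-K,\max\{K,D\}]$, which contains at most $q$ integers. They are distinct, the empty sum included. Hence fewer than $q$ nests move.

Suppose that $i$ moves by $d$ and $i\notin H_d$. Then $|H_d|=q$, so some $j\in H_d$ does not move. Reset $i$ and move $j$ by $d$. Since $\Delta_j(d)\ge\Delta_i(d)$, this gives a maximizing allocation with equally many moving nests. It contradicts the second minimization.
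\end{proof}

\section{The algorithms and analysis}\label{SECT-ALG}

Both algorithms first generate candidates for each nest and then search for the root of $G$. Section \ref{SECT-DISJOINT} treats the disjoint problem. Sections \ref{SECT-REDUCE} and \ref{SECT-FEW} treat the general problem.

\subsection{Generating the candidate assortments for an individual nest}

Fix a nest $i$, add $K$ dummy products of weight zero, and consider the $n+K$ lines $u\mapsto v_{ij}(r_{ij}-u)$. For $c\le K$, the $c$ highest lines at $u$ form a \emph{top-$c$ set}. With its dummies removed, it maximizes $W_i(S)-uV_i(S)$ over $|S|\le c$.

We put the lines in general position by symbolic perturbation \cite{sos}, but compute $V_i$ and $W_i$ from the original data. The list of top-$c$ sets is the same for all small values of the perturbation parameter. Letting the parameter tend to zero shows that this list satisfies the hypothesis of Proposition \ref{PROP-CAND} for the original data.

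The $c$-th \emph{level} is the graph of the $c$-th highest value of the lines. As $u$ increases, the top-$c$ set changes only at vertices of this level. Each change replaces one product by another of no larger weight. Thus a walk along the level lists all pairs $(a_i(S),b_i(S))$ in constant time per vertex, with $b_i(S)$ nonincreasing. The set finally chosen is recovered by repeating the walk.

Let $h(N)$ be the largest number of vertices of a level of $N$ lines in general position. Dey \cite{dey} proved $h(N)=O(N^{4/3})$. The $k$-set bound announced by Gu \cite{gu} gives $h(N)=O(N^{1+\varepsilon})$ for every $\varepsilon>0$. We use three deterministic algorithms for $N$ lines.
\begin{enumerate}
\item[(L1)] One level can be constructed in $O(N\log N+h(N)\log^2N)$ time \cite{edelsbrunner}.
\item[(L2)] The first $K$ levels have $O(NK)$ vertices in total and can be constructed in $O(N\log N+NK)$ time \cite{everett}.
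\item[(L3)] In $O(N\log N)$ time one can find $O(N/K)$ subsets of $O(K)$ lines each, such that at every $u$ the $K$ highest lines lie in one subset. These are the conflict lists of a shallow cutting \cite{chantsak}.
\end{enumerate}

\begin{lemma}\label{LEM-GEN}
(a) If $h(N)=O(N^{1+\alpha})$ with $\alpha>0$, then $g_{iK}$ can be written as a maximum of $O(nK^\alpha)$ lines $a_i(S)-zb_i(S)$ in $O(n\log n+nK^\alpha\log^2K)$ time.

(b) The functions $g_{i0},\dots,g_{iC_i}$ have $O(nK)$ pieces in total. They can be constructed in $O(n\log n+nK)$ time, after which any $g_{ic}(z)$ can be evaluated in $O(\log n)$ time.
\end{lemma}
\begin{proof}
Note that $g_{i0}=0$ and that $g_{ic}=g_{iC_i}$ for $c\ge C_i$. For (a), use (L1) to list the top-$C_i$ sets of each subset from (L3) that has at least $K$ lines. All listed sets are feasible, and they include every top-$C_i$ set of the whole nest. Proposition \ref{PROP-CAND} applies.

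For (b), walk along the levels from (L2). Each walk produces lines sorted by slope, so a stack scan, as in \cite{xie}, finds their upper envelope in linear time. Evaluation is by binary search.
\end{proof}

\subsection{Solving the problem with disjoint constraints}\label{SECT-DISJOINT}

Here $G(z)=-v_0z+\sum_ig_{iK}(z)$. Algorithm \ref{ALG-DISJOINT} finds its root without sorting, by the pairing method of Megiddo \cite{megiddo83}, Dyer \cite{dyer} and Zemel \cite{zemel}.

\begin{algorithm}[h]
\caption{Disjoint-cardinality constraints}\label{ALG-DISJOINT}
\begin{algorithmic}[1]
\State Generate the lines of every nest by Lemma \ref{LEM-GEN}(a). Freeze each nest that has only one line.
\While{some nest is not frozen}
\State Pair the lines within each unfrozen nest. From each parallel pair, keep only a highest line.
\State Test the median crosspoint of the other pairs, using only the surviving lines.
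\State From each pair whose order at $Z^*$ is now known, delete the lower line.
\State Freeze each nest that has one line left.
\EndWhile
\State \Return the sets of the surviving lines.
\end{algorithmic}
\end{algorithm}

A deletion preserves the value of $G$ at $Z^*$ and leaves $G$ strictly decreasing. So every test is correct, and the final assortment attains $G(Z^*)=0$.

If the unfrozen nests hold $N$ lines, an iteration costs $O(N)$. It forms at least $N/3$ pairs and deletes a line from at least half of them. The whole loop is therefore linear in the initial number of lines. This proves our first theorem.

\begin{theorem}\label{THM-DISJOINT}
If $h(N)=O(N^{1+\alpha})$ with $\alpha>0$, then Algorithm \ref{ALG-DISJOINT} solves the disjoint problem deterministically in $O(mn(\log n+K^\alpha\log^2K))$ time. This holds unconditionally with $\alpha=1/3$. With the bound of \cite{gu}, the time is $O(mn(\log n+K^\varepsilon))$ for every fixed $\varepsilon>0$.
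\end{theorem}

\subsection{Reducing the number of nests under a joint constraint}\label{SECT-REDUCE}

Construct all $g_{ic}$ by Lemma \ref{LEM-GEN}(b). Let $M=|I|$ be the current number of unfrozen nests, and put
\[\delta=\frac1{100n^3},\qquad M_0=\delta^{-7}.\]
In this subsection $M>M_0$. We assume $C\ge1$, since otherwise all remaining sets must be empty.

A test costs $O(MK\log n)$, as follows. Compute all $p_i$ and $\hat p_i$, and find the increment of rank $C$ by linear-time selection. By Lemma \ref{LEM-GREEDY}, Proposition \ref{PROP-PROX} applies with $q=4K$ and with $I'$ consisting of all nests but that of the pivot. Selecting the sets $H_d$ takes $O(MK)$ time and leaves $O(K^2)$ undetermined nests. The usual knapsack recursion over their $O(K^3)$ possible total capacities takes $O(K^6)=O(M)$ time.

Running this procedure at the unknown point $Z^*$ by settling all its comparisons would use a number of tests that grows with $M$. We settle only most of them, and choose pivots by sampling as in \cite{floyd}.

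\begin{lemma}\label{LEM-PIVOT}
Consider at most $2K$ lists of a common length $N\ge M/2$, whose entries are affine functions or $-\infty$. Rank each list by decreasing value at $Z^*$, breaking ties by position. Given $t\in[1,N]$, we can find in each list a pivot whose rank is within $4\delta N$ of $t$. For all but $\delta N$ entries in total, we also learn their order relative to their pivot. In expectation this takes $O(\log n)$ tests and additional time linear in the total length.
\end{lemma}
\begin{proof}
Draw $s=\delta^{-3}$ entries from each list, uniformly and independently. Sort the samples by settling all $O(Ks^2)=O(M)$ pairwise comparisons, which takes $O(\log n)$ tests. In each list, take the $\lceil st/N\rceil$-th sample as the pivot.

Suppose that the rank of a pivot differs from $t$ by more than $2\delta N$. Since $\delta N\ge1$, either the number of samples of rank at most $t+2\delta N$ or the number of rank below $t-2\delta N$ deviates from its mean by at least $\delta s$. By Hoeffding's inequality \cite{hoeffding}, this happens in some list with probability at most $8Ke^{-2\delta^2s}<1/2$.

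Compare every entry with its pivot, leaving at most a fraction $\delta/(2K)$ of the comparisons undecided. This takes $O(\log n)$ tests. If $e-1$ entries are known to precede a pivot, then its rank lies in $[e,e+\delta N]$. Accept if $|e-t|\le3\delta N$ in every list, and start again otherwise. Accepted pivots are correct, and each attempt is accepted with probability at least $1/2$.
\end{proof}

\begin{proposition}[Halving the nests]\label{PROP-HALVE}
If $M>M_0$, then in $O(MK\log^2n)$ expected time we can freeze at least half of the nests without changing the root of $G$. The procedure never errs.
\end{proposition}
\begin{proof}
\emph{Step 1: affine formulas for most nests.} The \emph{events} of nest $i$ are the following points:
\begin{itemize}
\item $-1$, $r_{\max}+1$, and the breakpoints of the functions $g_{ic}$;
\item in each interval cut out by these points, the zeros of those functions
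\[(c''-c)g_{ic'}-(c''-c')g_{ic}-(c'-c)g_{ic''},\qquad c<c'<c'',\]
that do not vanish identically there.
\end{itemize}
They can be listed in $O(n^5)$ time. On an open interval without events, every $g_{ic}$ is affine, and the vertices of the concave majorant of $c\mapsto g_{ic}(z)$ occur at the same values of $c$.

Draw $s=4/\delta$ nests uniformly and independently. With $O(\log n)$ tests and $O(n^8)=O(M)$ further time, find the closed interval $J$ between two consecutive sampled events that contains $Z^*$.

Consider one more random nest. If it has an event in the interior of $J$, then among the $s+1$ draws it has the strictly closest event to $Z^*$ in $(-\infty,Z^*]$ or in $[Z^*,\infty)$. By symmetry this has probability at most $2/(s+1)<\delta/2$. By Markov's inequality, with probability at least $1/2$ at most $\delta M$ nests have an event in the interior of $J$.

For every nest $i\in I$, find lines $\ell_{ic}$ attaining $g_{ic}$ at the midpoint of $J$, and find the vertices of the concave majorant there. Interpolating the $\ell_{ic}$ linearly in $c$ between these vertices gives affine functions $\hat\ell_{ic}$. Check at both ends of $J$ that
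\[g_{ic}=\ell_{ic}\le\hat\ell_{ic}\ \text{ for all }c,\qquad\text{and that } \hat\ell_{ic}\text{ is concave in }c.\]
This costs $O(K\log n)$ per nest. If the conditions hold at both ends, they hold throughout $J$, because $g_{ic}-\ell_{ic}$ is convex and nonnegative and the other conditions are linear in $z$. In that case $p_i(c)=\ell_{ic}(Z^*)$ and $\hat p_i(c)=\hat\ell_{ic}(Z^*)$, where from now on $p_i$ refers to $z=Z^*$.

Every nest without an event in the interior of $J$ passes the check. Repeat Step 1 until the set $I_1$ of passing nests satisfies $|I\setminus I_1|\le\delta M$. The expected number of attempts is at most two.

\emph{Step 2: an approximate greedy choice.} Apply Lemma \ref{LEM-PIVOT} to the single list of increments $\hat\ell_{ic}-\hat\ell_{i,c-1}$, $i\in I_1$, in lexicographic order. Here $N=K|I_1|$, and we take $t=\min\{C,N\}$. Since $C\le KM$, we have $C-t\le\delta KM$. So the rank of the pivot is within $5\delta KM$ of $C$.

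Obtain $I'$ from $I_1$ by removing the nest of the pivot and all nests with an undecided increment. For $i\in I'$ we know the number $\beta_i$ of Lemma \ref{LEM-GREEDY}. The rank of the pivot equals $\sum_{i\in I_1}\beta_i$, and therefore
\[|I\setminus I'|\le\delta M+\delta KM+1\le3\delta KM,\qquad \Bigl|C-\sum_{i\in I'}\beta_i\Bigr|\le5\delta KM+3\delta K^2M.\]
Hence $q=\lceil13\delta K^2M\rceil\le14\delta K^2M$ satisfies \eqref{EQN-Q}.

\emph{Step 3: freezing.} For each $d$ with $1\le|d|\le K$, list the gains $\ell_{i,\beta_i+d}-\ell_{i\beta_i}$ for $i\in I'$, using $-\infty$ for moves out of range. These lists have length $|I'|\ge M/2$. Apply Lemma \ref{LEM-PIVOT} with $t=q+4\delta M\le M/2$. Each pivot then has rank in $[q,q+8\delta M]$.

Keep the nests outside $I'$, and keep every nest that, in some list, is not known to follow the pivot. The kept nests include the first $q$ of every list, which serve as the sets $H_d$. Their number is at most
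\[3\delta KM+2K(q+8\delta M)+\delta M\le48\delta K^3M<M/2.\]
Freeze every other nest $i$ at capacity $\beta_i$ and at the set of the line $\ell_{i\beta_i}$. By Proposition \ref{PROP-PROX}, the remaining nests admit an allocation and the value $G(Z^*)=0$ is preserved.

The three steps use $O(\log n)$ tests and $O(MK\log n)$ further time in expectation.
\end{proof}

Repeating this procedure leaves $M\le M_0$ nests. The costs form a geometric series with sum $O(mK\log^2n)=O(mnK)$.

\subsection{Solving the remaining system}\label{SECT-FEW}

Now $\log M=O(\log n)$. We restrict the allocations by a random partition, as Bringmann and Cassis \cite{bc} did for knapsack problems; see also \cite{hexu,vaughn}. Fix a constant $\sigma>0$ and put
\[L=\lceil(\sigma+1)\ln(mn)\rceil\ \text{ if }m\le M_0^2,\qquad L=M\ \text{ if }m>M_0^2.\]
In both cases $ML=O(m\log n)$ and $L=n^{O(1)}$.

Place the $M$ nests in uniformly random order at the leaves of a balanced binary tree. A node $w$ with $|w|$ leaves has the \emph{window}
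\[X_w=\Bigl\{c\in\{0,\dots,K|w|\}:\ \bigl|c-|w|C/M\bigr|\le K\sqrt{|w|L}\Bigr\}.\]
Call an allocation \emph{balanced} if its sum over the leaves of each node lies in the window of that node. Giving $\lfloor jC/M\rfloor-\lfloor(j-1)C/M\rfloor$ to the $j$-th leaf shows that a balanced allocation exists. Let $\tilde G$ be \eqref{EQN-G} restricted to balanced allocations. Its root $\tilde Z$ is the revenue of a feasible assortment.

\begin{lemma}\label{LEM-BAL}
With probability at least $1-(mn)^{-\sigma}$, we have $\tilde Z=Z^*$.
\end{lemma}
\begin{proof}
If $L=M$, every allocation is balanced. Otherwise, fix an allocation attaining $G(Z^*)$ before the order is drawn. Its sum at $w$ is a sum of $|w|$ numbers in $[0,K]$ sampled without replacement, with mean $|w|C/M$. By Hoeffding's inequality \cite{hoeffding}, it leaves $X_w$ with probability at most $2e^{-2L}$. The leaves impose no restriction. So the allocation is balanced except with probability at most $2Me^{-2L}\le(mn)^{-\sigma}$, and then $\tilde G(Z^*)=0$.
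\end{proof}

For a leaf $w$ holding nest $i$, put $f_{wc}=g_{ic}$. For a node $w$ with children $w',w''$ and for $c\in X_w$, put
\begin{equation}\label{EQN-DP}
f_{wc}(z)=\max\bigl\{f_{w'c'}(z)+f_{w''c''}(z):\ c'\in X_{w'},\ c''\in X_{w''},\ c'+c''=c\bigr\}.
\end{equation}
Each entry $f_{wc}$ is either identically $-\infty$, in which case we ignore it, or convex and piecewise linear. Moreover $\tilde G(z)=A-Bz+f_{\mathrm{root},C}(z)$.

For fixed $z$, \eqref{EQN-DP} is a $(\max,+)$ convolution of length $O(K\sqrt{|w|L})$. Such a convolution of real sequences of length $N$ can be computed deterministically in $O(N^2/\psi(N))$ time, where $\psi(N)=2^{\eta\sqrt{\log N}}$ for a constant $\eta>0$. This combines the reduction to $(\min,+)$ matrix products in \cite{bremner} with the algorithm of \cite{chanwilliams}. Since $L\sum_w|w|=O(m\log^2n)$, we can evaluate all entries at one point in time $O(E)$, where
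\[E=mK\bigl(1+K/\psi(K)\bigr)\log^2n.\]
From now on, tests refer to $\tilde G$ and $\tilde Z$. The next proof processes subproblems in random order so that most can be skipped, an idea used in \cite{chan99}.

\begin{proposition}[Finding the root]\label{PROP-ROOT}
A feasible assortment with revenue $\tilde Z$ can be found in $O(E\log^3n)$ expected time.
\end{proposition}
\begin{proof}
We maintain a closed interval $J$ with $\tilde Z$ in its interior, starting from $[-1,r_{\max}+1]$. Initially, and whenever $J$ changes, we evaluate all entries at its two ends and its midpoint. A convex function is affine on $J$ exactly when its midpoint value is the average of its end values. So we can tell in constant time whether an entry is affine on $J$, and if it is, we know its formula there.

Process the tree by increasing height, and take the entries of one height in uniformly random order. Skip an entry that is affine on $J$. Otherwise, find its pieces on $J$. For a leaf they are already stored. For any other node, the entries of the children are affine on $J$. So \eqref{EQN-DP} is a maximum of $O(K\sqrt{ML})$ known lines, whose envelope takes $O(E)$ time. A binary search with $O(\log n)$ tests shrinks $J$ to the piece containing $\tilde Z$. Thus an entry that is not skipped costs $O(E\log n)$.

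Suppose that the $j$-th entry of a height is not skipped. It has a breakpoint in the interior of $J$, while the preceding entries have none. Among the first $j$ entries, it therefore has the strictly closest breakpoint to $\tilde Z$ in $(-\infty,\tilde Z]$ or in $[\tilde Z,\infty)$. Given the tree, the entries and $\tilde Z$ do not depend on the processing order, so this has probability at most $2/j$. Each height has $n^{O(1)}$ entries, of which $O(\log n)$ in expectation are not skipped. There are $O(\log n)$ heights, which gives the time bound.

At the end $\tilde G$ is affine on $J$, and a linear equation gives $\tilde Z$. Evaluate all entries there, and trace \eqref{EQN-DP} back from the root by scanning one window per node. The resulting assortment attains $\tilde G(\tilde Z)=0$, so its revenue is $\tilde Z$.
\end{proof}

\begin{algorithm}[h]
\caption{Disjoint- and joint-cardinality constraints}\label{ALG-JOINT}
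\begin{algorithmic}[1]
\State Construct all functions $g_{ic}$ by Lemma \ref{LEM-GEN}(b).
\While{more than $M_0$ nests are unfrozen}
\State Freeze at least half of them by Proposition \ref{PROP-HALVE}.
\EndWhile
\State Draw the random tree and apply Proposition \ref{PROP-ROOT}.
\State \Return the sets found, together with those of the frozen nests.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{ALG-JOINT}, the first line costs $O(mn(\log n+K))$, and the loop costs $O(mnK)$ in expectation. The last stage costs $O(mK(1+K/\psi(K))\log^5n)$ in expectation, which is also $O(mnK)$. Indeed, if $K\le\sqrt n$ then $K\log^5n=O(n)$, and if $K>\sqrt n$ then $\log^5n=O(\psi(K))$. Together with Lemma \ref{LEM-BAL}, this proves our second theorem.

\begin{theorem}\label{THM-JOINT}
For every fixed $\sigma>0$, Algorithm \ref{ALG-JOINT} runs in $O(mn(\log n+K))$ expected time. It always returns a feasible assortment for \eqref{EQN-PROBLEM}, and this assortment is optimal with probability at least $1-(mn)^{-\sigma}$.
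\end{theorem}

The constants are large, and we have not implemented the algorithm. A much simpler version omits the loop, always takes $L=\lceil(\sigma+1)\ln(mn)\rceil$, and computes \eqref{EQN-DP} directly. By the same analysis, its expected time is $O(mn(\log n+K)+mK^2\log^5mn)$.

\section{Lower bounds}\label{SECT-LOWER}

We use Ben-Or's theorem \cite{benor} on algebraic computation trees, which may use arithmetic, square roots and comparisons. It states that deciding membership in a subset of $\mathbf R^d$ with $N$ connected components requires depth at least $\kappa_1\log N-\kappa_2d$, for absolute constants $\kappa_1,\kappa_2>0$.

\begin{theorem}\label{THM-LOWER}
For all $m$ and all sufficiently large $n$, every algebraic computation tree that solves the disjoint problem has depth $\Omega(mn\log n)$. This holds even if $C_i=2$ and $\gamma_i=1/2$ for all $i$.
\end{theorem}
\begin{proof}
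Let $x_{i1}=3$ and $x_{i2}=4$, and let $x_{i3},\dots,x_{in}$ be positive inputs. Set
\[v_{ij}=x_{ij}^2,\qquad r_{ij}=1+1/x_{ij},\qquad v_0=7m/5.\]
For nonempty $S$,
\[a_i(S)-b_i(S)=\frac{\sum_{j\in S}x_{ij}}{\bigl(\sum_{j\in S}x_{ij}^2\bigr)^{1/2}}.\]
This equals $1$ for a singleton. For a pair whose $x$-values have ratio $\rho\ge1$, it equals $(1+\rho)/\sqrt{1+\rho^2}$, which is strictly decreasing in $\rho$ and is $7/5$ at $\rho=4/3$. So $g_{i2}(1)\ge7/5$, with equality exactly when every pair in nest $i$ has ratio at least $4/3$.

Consequently $Z^*=1$ if and only if this separation holds in every nest. The set of such inputs in $\mathbf R^{m(n-2)}$ has at least $((n-2)!)^m$ components. Indeed, every ordering of the inputs within each nest occurs, and the orderings are constant on a component. Checking positivity, building the instance and computing $Z^*$ from an optimal assortment add only $O(mn)$ operations. Ben-Or's theorem gives the bound.
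\end{proof}

Thus Algorithm \ref{ALG-DISJOINT} is optimal up to a constant factor when $2\le K\le\log^{3-\varepsilon}n$. With the bound of \cite{gu}, it is optimal for every polylogarithmic $K\ge2$, and within a factor $O(K^\varepsilon)$ of optimal for every $K\ge 2$. We do not know whether $O(mn\log n)$ is attainable for all $K$.

Finally, an almost linear algorithm for the joint problem would have consequences beyond assortment optimization. Given three sequences $x^1,x^2,x^3\in[0,1]^n$, an integer $C\in[3,3n]$ and $\theta\in[0,3]$, the decision form of $(\max,+)$ convolution asks whether
\[\mu:=\max\{x^1_{c_1}+x^2_{c_2}+x^3_{c_3}:\ 1\le c_i\le n,\ c_1+c_2+c_3=C\}>\theta.\]
The first truly subquadratic algorithms for this convolution are very recent \cite{avw}, and we know of no almost linear one.

\begin{proposition}[Reduction from convolution]
This question reduces in $O(n)$ time to problem \eqref{EQN-PROBLEM} with three nests of $n$ products, unit product weights, $\gamma_i=1/2$ and only a joint constraint.
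\end{proposition}
\begin{proof}
Put $\xi=1/(16n^3)$. For $1\le c\le n$ let $P_i(c)=1+\xi(c+x^i_c)$ and $Q_i(c)=\sqrt c\,P_i(c)$, and let $Q_i(0)=0$. Both functions are nondecreasing. The second differences of $\sqrt c$ on $\{0,\dots,n\}$ are at most $-n^{-3/2}/4$. Since $0\le Q_i(c)-\sqrt c\le2\xi n^{3/2}$, those of $Q_i(c)-\sqrt c$ are at most $n^{-3/2}/4$. So $Q_i$ is concave.

Set $r_{ij}=1+Q_i(j)-Q_i(j-1)$. The best $c$ products of nest $i$ are its first $c$, so $g_{ic}(1)=P_i(c)$ for $c\ge1$. At $z=1$, an allocation with some $c_i=0$ has value below $3$, and every other allocation has value above $3$. With $v_0=3+\xi(C+\theta)$ we get $G(1)=\xi(\mu-\theta)$. Hence $Z^*>1$ if and only if $\mu>\theta$.
\end{proof}

\end{document}
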